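\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite,mdframed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\expn}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf Adaptive Threshold Group Testing with an Unknown Gap Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A threshold group test is negative if the pool holds at most $\ell$ defectives, positive if it holds at least $u$, and unspecified for the $g=u-\ell-1$ counts in between. We let an adversary choose the unspecified outcomes. It knows all earlier tests and the defectives in the current pool, but not the non-defectives in the current pool. The best possible goal is then to find all but $g$ of the $K$ defectives among $N$ items, without false positives. For known $K\le N^{1-\Omega(1)}$ and all thresholds, we show that the optimal number of randomized adaptive tests is $\Theta(K(1+w^2/M)\ln N)$, where $w=u-\ell$ and $M=\min(u,K-\ell)$. For $K=N^{o(1)}$ we also find the leading constant in two regimes: the optimum is asymptotic to $K\log_2N$ if $w^2=o(M)$, and to $\frac{8}{\pi^2}K(\sqrt u-\sqrt\ell)^2\ln N$ if $u=o(K)$ and $\sqrt u-\sqrt\ell\to\infty$. If the scheme is deterministic, or if the adversary sees the whole pool, then for large $N$ the number of tests is at least exponential in $g$.
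\end{abstract}

\section{INTRODUCTION}

\subsection{Threshold group testing}

Suppose that blood samples are pooled, and that the assay is reliable only when the pool is clearly clean or clearly contaminated. It returns $0$ if at most $\ell$ samples are infected and $1$ if at least $u$ are, and nothing is promised in between. This is \textit{threshold group testing}, introduced by Damaschke~\cite{damaschke}. The number $g=u-\ell-1$ is the \textit{gap}. One wants to locate $K$ defectives among $N$ items with a small number $T$ of tests.

\paragraph{Arbitrary outcomes}
Damaschke showed that up to $g$ false positives and $g$ false negatives are unavoidable when outcomes in the gap are arbitrary. For constant $u$, this accuracy is reached with $O(K^{u+1}\log N)$ non-adaptive tests~\cite{chenfu}. Cheraghchi~\cite{cheraghchi} improved this to $O(K^{g+2}\log K\log N)$ and showed that the exponent $g+2$ is optimal for non-adaptive zero-error designs.

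\paragraph{Known stochastic outcomes}
Far fewer tests suffice if the probability of a positive outcome is a known function of the number of defectives in the pool. For $\ell=o(K)$, Chan et al.~\cite{chan} use $O(K\log N)$ tests in two stages when gap outcomes are fair coin flips, and $O(g^2K\log N)$ tests when the probability grows linearly across the gap. Other known models are treated in~\cite{source,capacities,cheng}, and adaptivity in known models is discussed in~\cite{aldridge}. Sharp non-adaptive results for a constant threshold without a gap appear in~\cite{hofstad,coja}.

\subsection{Collusion-resistant traitor tracing}

\setcounter{paragraph}{0}
\paragraph{Static and dynamic schemes}
In traitor tracing, $K$ colluders each receive a bit and must output a bit that one of them holds~\cite{boneh}. Tardos~\cite{tardos} showed how to find a colluder with $O(K^2\log N)$ such outputs. The optimal static length for large coalitions is asymptotically $2K^2\ln N$~\cite{huang,oosterwijk}. Dynamic schemes disconnect each colluder once it is found, and catch all of them with $O(K^2\log N)$ outputs~\cite{dynamic,steinke,wald}. Variants in which the output must approximate the average of the colluders' bits are used in differential privacy~\cite{bun}.

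\paragraph{Relation to threshold group testing}
Laarhoven~\cite{source} used traitor tracing scores to design group tests for known models, under a Gaussian approximation. He also noted that an \textit{unknown} model with $\ell=0$ and $u=K$ is the traitor tracing game itself, and argued that the linear model is the hardest one. At the other extreme, $\ell=0$ and $u=1$ is classical group testing. This raises the question of what an unknown model costs for all other thresholds, and which model is the hardest there.

\subsection{Contributions}

We answer this question for randomized adaptive schemes that know $K$. As in traitor tracing, the adversary does not see which non-defectives are in the current pool. The scheme must find all but $g$ defectives and report no false positives. With $w=u-\ell$ and $M=\min(u,K-\ell)$, the optimal number of tests is as follows.
\begin{itemize}
\item All thresholds, with $K\le N^{1-\Omega(1)}$:
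\[T=\Theta\big(K(1+w^2/M)\ln N\big).\]
\item Narrow gaps, $w^2=o(M)$, with $K=N^{o(1)}$:
\[T\sim K\log_2N.\]
\item Wide gaps, $\sqrt u-\sqrt\ell\to\infty$, with $u=o(K)$ and $K=N^{o(1)}$:
\[T\sim\tfrac{8}{\pi^2}K(\sqrt u-\sqrt\ell)^2\ln N.\]
\end{itemize}
So $O(K\log N)$ tests suffice for every gap of order at most $\sqrt M$, and beyond that the cost grows quadratically with the gap. The lower bounds hold for all adaptive schemes, even against a fixed monotone stochastic model that the scheme knows. We also show that deterministic adaptive schemes need $\Omega(2^g\ln N/g)$ tests for large $N$, and that randomized schemes need $\Omega(2^g)$ tests if the adversary sees the whole pool.

Our schemes use the random biases of Tardos~\cite{tardos}, the removal of identified items from~\cite{dynamic}, and the logarithmic scores with a fixed boundary of~\cite{wald}. For wide gaps we adapt the interleaving score of Oosterwijk et al.~\cite{oosterwijk}. Using these tools directly leaves an extra logarithmic factor in the bound when $M$ is close to $K$. We remove it by making the bias of each item depend on its history, with capped weights as in smooth boosting~\cite{servedio}.

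Sect.~\ref{sec:model} gives the model and the theorems, and Sect.~\ref{sec:score} develops the scores. The upper bounds are proved in Sect.~\ref{sec:all} and~\ref{sec:sharp}, and the lower bounds in Sect.~\ref{sec:lower} and~\ref{sec:det}. Sect.~\ref{sec:conc} lists what remains open.

\section{THE UNKNOWN GAP MODEL}
\label{sec:model}

\subsection{Definitions and theorems}

The integers $0\le\ell<u\le K\le N$ are known, and the set $D$ of $K$ defectives is unknown. A pool $P$ with $\beta=|P\cap D|$ has outcome $y=0$ if $\beta\le\ell$ and $y=1$ if $\beta\ge u$. Otherwise $y$ is chosen by a \textit{gap rule}. The rule may be randomized. It may depend on $D$, on $P\cap D$, and on everything that happened in earlier tests, but on nothing else about the current test. A \textit{count model} is the special case in which $y=1$ with a fixed probability $\theta_\beta$, independently of the past.

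A scheme \textit{succeeds} if it outputs a subset of $D$ of size at least $K-g$. One cannot ask for more. A rule may ignore $g$ defectives and return $1$ exactly when the pool contains more than $\ell$ of the others.

Fix $\eps\in(0,1)$. Let $T^*$ be the least $T$ such that some randomized adaptive scheme with at most $T$ tests succeeds with probability at least $1-\eps$, for every $D$ and every gap rule. Put $\alpha(p)=\arcsin\sqrt p$ and
\begin{gather*}
w=u-\ell=g+1,\qquad M=\min(u,K-\ell)\ge w,\\
\Lambda=\sqrt K\,\big(\alpha(u/K)-\alpha(\ell/K)\big).
\end{gather*}
All limits are for $N\to\infty$, and $K,\ell,u$ may depend on $N$.

\begin{theorem}\label{thm:order}
Fix $\zeta\in(0,1)$. Uniformly over all $0\le\ell<u\le K\le N^{1-\zeta}$,
\[T^*=\Theta\big(K(1+w^2/M)\ln N\big).\]
\end{theorem}

\begin{theorem}\label{thm:sharp}
Let $K=N^{o(1)}$.
\begin{enumerate}
\item[(a)] If $\Lambda\to0$, then $T^*\sim K\log_2N$.
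\item[(b)] If $\Lambda\to\infty$ and $M=o(K)$, then $T^*\sim\frac{8}{\pi^2}K\Lambda^2\ln N$.
\end{enumerate}
\end{theorem}

We show below that $\Lambda^2=\Theta(w^2/M)$. For $u=o(K)$ we have $\Lambda\sim\sqrt u-\sqrt\ell$. The schemes for Thm.~\ref{thm:order} and Thm.~\ref{thm:sharp}(b) use $O(N)$ operations on real numbers per test. The scheme for Thm.~\ref{thm:sharp}(a) uses exhaustive search.

The last theorem uses Damaschke's weaker notion of success, which allows $g$ false positives as well as $g$ false negatives.

\begin{theorem}\label{thm:det}
Let $g\ge1$ and $\nu=\lfloor(N-K)/w\rfloor\ge1$, and use the weaker notion of success.
\begin{enumerate}
\item[(a)] A deterministic adaptive scheme that always succeeds needs $T\ge2^{g-1}\big(\frac1w\ln\nu-\ln(2K)\big)$ tests.
\item[(b)] If the gap rule may see the whole current pool, a randomized adaptive scheme with error at most $\eps$ needs $T\ge2^{g+1}(1-\eps-2K/\nu)$ tests.
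\end{enumerate}
\end{theorem}

\subsection{The arcsine scale}

Let $\Sigma=\alpha(u/K)+\alpha(\ell/K)$. Then $\sin(\Lambda/\sqrt K)\sin\Sigma=w/K$. Moreover $K\sin\Sigma=\sqrt{u(K-\ell)}+\sqrt{\ell(K-u)}$, which lies between $\sqrt{KM/2}$ and $2\sqrt{KM}$. Hence, with absolute constants,
\begin{align}
\Lambda^2=\Theta(w^2/M).\label{eq:width}
\end{align}

Write $d(p'\|p)$ for the binary relative entropy in nats. Jensen's inequality gives
\[d(p'\|p)\ge-2\ln\cos(\alpha(p')-\alpha(p))\ge(\alpha(p')-\alpha(p))^2.\]
Let $\hat p$ be the average of $k$ independent bits of mean $p$, or of $k$ bits drawn without replacement from a population of mean $p$. In both cases the tail of $\hat p$ beyond $p'$ has probability at most $e^{-kd(p'\|p)}$~\cite{hoeffding}. So for $x\ge0$ and either sign,
\begin{align}
\Pr\big(\pm(\alpha(\hat p)-\alpha(p))\ge x/\sqrt k\big)\le e^{-x^2}.\label{eq:tail}
\end{align}

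\section{SCORE-BASED TESTING}
\label{sec:score}

\subsection{Sweeps}

Our basic test is the \textit{sweep} of Fig.~\ref{fig:sweep}. Its parameters may depend on earlier tests. Given the past and $\tau$, the variables $z_j$ are independent with mean $0$ and variance $1$. We will always have $|\gamma hz_j|\le\frac12$.

\begin{figure}[t]
\begin{mdframed}
The parameters are an interval $[\tau_0,\tau_1]$, a number $\gamma$, a function $h(y,\tau)$, and an angle $t_j(\tau)=t_j(0)+c_j\tau\in(0,\frac\pi2)$ for each \textit{active} item $j$. Item $j$ has a score $S_j$, initially $0$, and a boundary $Z_j\ge1$.
\begin{itemize}
\item Draw $\tau$ uniformly from $[\tau_0,\tau_1]$.
\item Put the items in the pool independently. An active item enters ($X_j=1$) with probability $\sin^2t_j(\tau)$. The probabilities of the other items do not depend on $\tau$.
\item Observe $y$. For each active $j$, let
\[z_j=\frac{X_j-\sin^2t_j}{\sin t_j\cos t_j}\]
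and add $\ln(1+\gamma\,h(y,\tau)\,z_j)$ to $S_j$.
\item If $S_j\ge Z_j$, \textit{flag} $j$ and make it inactive.
\end{itemize}
\end{mdframed}
\caption{A sweep.\label{fig:sweep}}
\end{figure}

Condition on the past. Let $f(\tau)=\Pr(y=1\mid\tau)$ and $V=\sum c_jz_j$, where the sum is over the active defectives. The identity in the next lemma is standard for Tardos codes; see, e.g.,~\cite{steinke}.

\begin{lemma}\label{lem:basic}
In any sequence of sweeps, a non-defective $j$ is flagged with probability at most $e^{-Z_j}$. In each sweep, $f'(\tau)=2\,\expn[yV\mid\tau]$.
\end{lemma}

\begin{proof}
For $j\notin D$, the variable $z_j$ is independent of $y$ given the past and $\tau$. So $e^{S_j}$ is a non-negative martingale of mean $1$, and the maximal inequality gives the first claim. The law of $y$ given $P\cap D$ does not depend on $\tau$, and the logarithm of the probability of $P\cap D$ has derivative $2V$. This gives the second claim.
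\end{proof}

\begin{lemma}\label{lem:drift}
Let $W_0=0,W_1,\dots$ be an adapted process with $W_i\le\overline W$. Suppose that whether step $i$ is \textit{good} is determined before that step. Suppose also that in good steps the increment has conditional mean at least $\mu$ and conditional second moment at most $v$. If $n\mu>\overline W$, then the first $n$ steps are all good with probability at most $nv/(n\mu-\overline W)^2$.
\end{lemma}

\begin{proof}
Sum the centered increments of the good steps among the first $n$. This sum has mean $0$ and variance at most $nv$. If all $n$ steps are good, it is at most $\overline W-n\mu$. Apply Chebyshev's inequality.
\end{proof}

\subsection{Rounds}

A \textit{round} with parameters $C,R$, where $R^2C\ge1$, is a sequence of sweeps that starts from zero scores and has the following properties.
\begin{itemize}
\item The \textit{weights} $c_j\in[0,1]$ are fixed, and their sum over the initially active defectives is at most $C$.
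\item Every interval has length at most $R$.
\item All angles lie in $[\kappa,\frac\pi2-\kappa]$, where $\kappa=1/(4\sqrt C)$.
\item We use $h=y$ and $\gamma=1/(8RC)$.
\end{itemize}
Then $|z_j|\le4\sqrt C$, so $|\gamma hz_j|\le\frac12$. We say that a sweep \textit{crosses} if $f(\tau_1)-f(\tau_0)\ge\frac12$.

\begin{lemma}\label{lem:round}
Let $H\ge\sum c_jZ_j$, summed over the initially active defectives, and let $n=\lceil256R^2CH\rceil$. The probability that the round has $n$ sweeps and that its first $n$ sweeps all cross is at most $3/H$.
\end{lemma}

\begin{proof}
Let $W=\sum c_jS_j$ over the same items. Scores rise by less than $1$ per sweep and stop when flagged, so $W\le2H$. Since $|\ln(1+x)-x|\le x^2$ for $|x|\le\frac12$, the increment $\Delta W$ satisfies
\[|\Delta W-\gamma yV|\le\gamma^2\textstyle\sum c_jz_j^2.\]
In a crossing sweep, Lemma~\ref{lem:basic} gives $\expn[yV]\ge1/(4R)$. Thus
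\[\expn\Delta W\ge\frac{\gamma}{4R}-\gamma^2C=\gamma^2C=\frac1{64R^2C}=:\mu.\]
Also $\expn V^2\le C$ and $\expn(\sum c_jz_j^2)^2\le17C^2$, so $\expn(\Delta W)^2\le2\mu+34\mu^2\le3\mu$. As $n\mu\ge4H$, Lemma~\ref{lem:drift} gives the bound $12/(n\mu)\le3/H$.
\end{proof}

\section{ARBITRARY GAPS}
\label{sec:all}

Our schemes build a set of \textit{confirmed} items, and they stop and output this set once it has at least $K-g$ members. We write $k$ for $K$ minus the number of confirmed items. Until a false confirmation occurs, $k$ is the number of unconfirmed defectives. A scheme gives up if any of its stages exceeds the stated number of tests.

\begin{proposition}\label{prop:finish}
Suppose that only defectives have been confirmed and that $k$ defectives remain. Then
\[O\big((k+w^2+kw^2/M)\ln N\big)\]
further tests suffice to succeed with probability $1-O(1/\ln N)$.
\end{proposition}

The case $k=K$ is the upper bound of Thm.~\ref{thm:order}. The proof combines two procedures.

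\subsection{Halving}

Let $k\ge w$. If we put $\ell-\ell'$ confirmed items in the pool, the unconfirmed defectives face the thresholds $\ell'$ and $\ell'+w$. Any $\ell'\in[\ell-K+k,\ell]$ is available, and we choose the one closest to $\ell_0=\lfloor(k-w)/2\rfloor$. Then $0\le\ell'\le k-w$ and
\begin{align}
\min(\ell'+w,\,k-\ell')\ge\min(M,k/2).\label{eq:offset}
\end{align}
Indeed, both terms on the left are at least $k/2$ when $\ell'=\ell_0$. If $\ell'<\ell_0$, the first equals $u$ and the second exceeds $k/2$. If $\ell'>\ell_0$, the second equals $K-\ell$ and the first exceeds $k/2$. Note that $\ell'=\ell_0$ whenever $k\le M$.

A \textit{halving round} starts at some $k=k_0\ge w$ and ends when $k\le k_0/2$ or $k<w$. All unconfirmed items are active with $t_j=\tau$, so $c_j=1$, and we take $C=k_0$. Flagged items are confirmed at once. Each sweep uses the current $k$ and $\ell'$, and
\begin{align*}
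\tau_0&=\max\big(\kappa,\ \alpha(\ell'/k)-2/\sqrt k\big),\\
\tau_1&=\min\big(\tfrac\pi2-\kappa,\ \alpha((\ell'+w)/k)+2/\sqrt k\big).
\end{align*}
By~\eqref{eq:offset} and by~\eqref{eq:width} applied to $(\ell',\ell'+w,k)$, we can choose $R$ with $1\le R^2C=O(1+w^2/\min(M,k_0))$.

\begin{lemma}\label{lem:halve}
Let $H\ge\sum Z_j$, summed over the unconfirmed defectives. Except with probability $3/H$, a halving round ends or makes a false confirmation within $O\big((1+w^2/\min(M,k_0))H\big)$ tests.
\end{lemma}

\begin{proof}
Suppose that no false confirmation has occurred. At $\tau_0$, consider the probability that more than $\ell'$ unconfirmed defectives enter the pool. It is at most $k\kappa^2\le\frac1{16}$ if $\tau_0=\kappa$, and at most $e^{-4}$ otherwise, by~\eqref{eq:tail}. So $f(\tau_0)\le\frac14$. In the same way $f(\tau_1)\ge\frac34$. Every sweep therefore crosses, and Lemma~\ref{lem:round} applies.
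\end{proof}

\subsection{Reweighting}

Once $k\le M$, the bound for each halving round contains a term $w^2\ln N$, and there may be $\log_2(M/w)$ such rounds. To avoid paying for each of them, we run many short rounds and give more weight to items that have rarely been flagged.

\begin{lemma}\label{lem:boost}
Suppose that $w\le k\le M$ and that only defectives have been confirmed. Let $C=5(w+\sqrt k)$. Except with probability $O(1/\ln N)$, we can confirm all but $6C$ of the remaining defectives, and no other item, with $O((k+w^2)\ln N)$ tests.
\end{lemma}

\begin{proof}
We may assume $k>6C$. Let $m=\lceil20\ln k\rceil$ and $Z=5+15(\ln N)/m$. Give each unconfirmed item the weight $c_j=C/k$, and use $\ell'=\ell_0$, so that $\ell'\le k/2\le\ell'+w$.

We run $m$ rounds with $R=1$ and $Z_j=Z$, each consisting of $\lceil256C^2Z\rceil$ sweeps. In each round all unconfirmed items start active, with $t_j=\frac\pi4+c_j\tau$ and $\tau\in[-\frac12,\frac12]$. A flagged item enters the remaining pools of that round with probability $\frac12$. After the round we update
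\[c_j\leftarrow\begin{cases}c_j/2&\text{if $j$ was flagged},\\ \min(1,3c_j/2)&\text{otherwise}.\end{cases}\]
At the end we confirm the items that were flagged in at least $m/5$ rounds. The number of tests is $O(mC^2Z)=O((k+w^2)\ln N)$. By Lemma~\ref{lem:basic}, a given non-defective is confirmed with probability at most $2^me^{-Zm/5}\le N^{-3}$.

We claim that the total weight of the defectives stays at most $C$. Assume this at the start of a round, and let $U$ be the current weight of the active defectives. Suppose that $U\ge C/2$. At $\tau=\frac12$ an active item enters with probability $\frac12+\frac12\sin c_j\ge\frac12+\frac25c_j$. The number of unconfirmed defectives in the pool then has mean at least $k/2+C/5\ge\ell'+w+\sqrt k$ and variance at most $k/4$. Hence $f(\frac12)\ge\frac34$. In the same way $f(-\frac12)\le\frac14$, so the sweep crosses.

By Lemma~\ref{lem:round}, the round therefore ends with $U<C/2$, except with probability $3/(CZ)$. The new total weight is then at most $\frac32U+\frac12(C-U)\le C$. The claim thus holds for all rounds, except with probability $3m/(CZ)\le m^2/(5C\ln N)=O(1/\ln N)$.

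Call an item \textit{heavy} in a round if $c_j>\frac23$. At most $\frac32C$ defectives are heavy in each round. So all but $6C$ defectives are heavy in at most $m/4$ rounds. If such a defective is flagged $F$ times, its final weight is at least
\[k^{-1}2^{-F}(3/2)^{3m/4-F}.\]
This is at most $1$, so $F\ln3\ge\frac34m\ln\frac32-\frac m{20}$. Hence $F\ge m/5$, and the item is confirmed.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:finish}}

We use $Z_j=3\ln N$ and $H=3k_0\ln N$ in all halving rounds. First we halve until at most $M$ defectives remain. The values of $k_0$ decrease geometrically, so this takes $O(k(1+w^2/M)\ln N)$ tests. If we have not finished, we apply Lemma~\ref{lem:boost}, which leaves $O(w+\sqrt k)$ defectives.

Finally we halve until fewer than $w$ remain. This takes $O(1+\sqrt k/w)$ rounds of $O((k_0+w^2)\ln N)$ tests each, which is $O((k+w^2)\ln N)$ tests in total. The failure probabilities $3/H$ sum to $O(1/\ln N)$. Each of the $O(\ln N)$ halving rounds makes a false confirmation with probability at most $N^{-2}$. This proves the proposition.

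\section{WIDE AND NARROW GAPS}
\label{sec:sharp}

We now prove the upper bounds of Thm.~\ref{thm:sharp}. In both cases we find most defectives at the optimal rate and leave the rest to Prop.~\ref{prop:finish}.

\subsection{Wide gaps}

Complementing all pools and outcomes replaces $(\ell,u)$ by $(K-u,K-\ell)$ and preserves $w$, $M$ and $\Lambda$. So we may assume $M=u=o(K)$. Fix a small $a>0$ and let $A=1/\sin a$. Implied constants may depend on $a$.

We run sweeps as long as $k\ge k_*=\sqrt{uK}$, without resetting the scores. Unconfirmed items are active, with $t_j=\tau$ and $Z_j=Z=\ln N+\ln\ln N$. Flagged items are confirmed and left out of the later pools of this stage. By Lemma~\ref{lem:basic}, a false confirmation has probability at most $1/\ln N$. For the current $k$ we take
\begin{align*}
\tau_0&=\max\big(1/(A\sqrt k),\ \alpha(\ell/k)-A/\sqrt k\big),\\
\tau_1&=\alpha(u/k)+A/\sqrt k,\qquad R=\tau_1-\tau_0.
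\end{align*}
Since $u/k_*\to0$ and $\Lambda\to\infty$, we have $\tau_1\to0$ and $R\sqrt k\sim\sqrt u-\sqrt\ell\sim\Lambda$, uniformly in $k$. As in Lemma~\ref{lem:halve},
\begin{align}
f(\tau_0)\le\sin^2a,\qquad f(\tau_1)\ge\cos^2a.\label{eq:ends}
\end{align}
Let $s=(\frac\pi2-2a)/R$ and $\phi=a+s(\tau-\tau_0)$. We use
\[\gamma=\frac sk,\qquad h(y,\tau)=\frac{2(y-\sin^2\phi)}{\sin2\phi}.\]
Then $|h|\le\cot a$ and $|z_j|\le A\sqrt k$, so $|\gamma hz_j|=O(1/\Lambda)$.

Let $W=\sum_{j\in D}S_j$, which is at most $K(Z+1)$. With sums over the $k$ active defectives,
\[\Delta W=\gamma hV-(\tfrac12+o(1))\gamma^2h^2\textstyle\sum z_j^2.\]
The two values of $z_j$ both satisfy $z_j^2=1+2z_j\cot2\tau$. Hence $\sum z_j^2=k+2V\cot2\tau$, and
\[\expn|2V\cot2\tau|\le\frac{\sqrt k}{R}\ln\frac{\tau_1}{\tau_0}=O\Big(\frac{k\ln\Lambda}{\Lambda}\Big)=o(k).\]
It follows that $\expn\Delta W=\expn[\gamma hV-\frac12\gamma^2kh^2]+o(s^2/k)$.

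Define $G(\tau)=(f(\tau)-\sin^2\phi)/\sin2\phi$. Lemma~\ref{lem:basic} and a direct calculation give
\begin{align*}
\expn[hV\mid\tau]&=f'/\sin2\phi=s+G'+2sG\cot2\phi,\\
\expn[h^2\mid\tau]&=1+4G\cot2\phi.
\end{align*}
With $\gamma=s/k$ the cotangent terms cancel, and
\[\expn[\gamma hV-\tfrac12\gamma^2kh^2\mid\tau]=\frac{s^2}{2k}+\frac skG'(\tau).\]
By~\eqref{eq:ends} we have $G(\tau_0)\le0\le G(\tau_1)$, so the last term has non-negative mean. For every gap rule, therefore,
\[\expn\Delta W\ge\mu:=(1-o(1))\frac{(\pi/2-2a)^2}{2\Lambda^2}.\]
Since $\expn V^2=k$ and $\expn(\sum z_j^2)^2=O(k^2)$, we also have $\expn(\Delta W)^2=O(\gamma^2k)=O(\mu)$.

Apply Lemma~\ref{lem:drift}, calling a step good if $k\ge k_*$ and no false confirmation has occurred. With probability $1-o(1)$ we reach $k<k_*$ within $\lceil(1+a)K(Z+1)/\mu\rceil$ tests. By~\eqref{eq:width}, Prop.~\ref{prop:finish} then finishes with $O((k_*+u)\Lambda^2\ln N)=o(K\Lambda^2\ln N)$ tests. As $a$ is arbitrary, $T^*\le(1+o(1))\frac8{\pi^2}K\Lambda^2\ln N$.

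\subsection{Narrow gaps}

Here $w^2=o(M)$, so $M$ and $K$ tend to infinity. Fix $\eta\in(0,\frac12)$. We first find a set that contains most defectives, using a random coding argument of the kind in~\cite{atia}.

Take $n=\lceil(1+\eta)K\log_2N\rceil$ independent pools, each containing every item independently with probability $u/K$. For a $K$-set $E$, its \textit{ideal outcome} on $P$ is $1$ if $|P\cap E|\ge u$ and $0$ otherwise. Let $Y$ be the ideal outcome of $D$. The count $\beta$ has mean $u$ and variance $\Theta(M)$. By the Berry--Esseen theorem, $\Pr(Y=1)\to\frac12$ and $\Pr(\ell<\beta<u)\to0$.

So for any fixed $\delta>0$, with probability $1-o(1)$ the observed outcomes differ from the ideal outcomes of $D$ in at most $\delta n$ tests. We pick any $K$-set $E$ with this property. The ideal outcomes of $E$ and $D$ then agree outside some set $J$ of $\lfloor2\delta n\rfloor$ tests. We claim that $|D\setminus E|\le\eta K$ with probability $1-o(1)$, if $\delta$ is small enough.

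Fix $J$ and a set $D'\subset D$ of size $K-r$, where $r\ge\eta K$. Let $q_i$ be the conditional probability, given $P_i\cap D'$, of the value that $Y$ takes in test $i$. Given all the sets $P_i\cap D$, a fixed $E$ with $E\cap D=D'$ agrees with $D$ outside $J$ with probability $\prod_{i\notin J}q_i$. For $0<\lambda\le1$, the probability that some such $E$ agrees is thus at most
\begin{align}
\expn\Big(N^r\prod_{i\notin J}q_i\Big)^\lambda\le N^{\lambda r}(\expn q_1^\lambda)^{(1-2\delta)n}.\label{eq:gallager}
\end{align}

Let $X_1,\dots,X_K$ indicate which defectives are in a pool. By independence and symmetry, the terms $I(X_j;Y\mid X_1,\dots,X_{j-1})$ are non-decreasing in $j$. Their sum is the entropy of $Y$, which is $\ln2-o(1)$, and the last $r$ terms sum to $-\expn\ln q_1$. Hence $-\expn\ln q_1\ge\frac rK\ln2-o(1)$. Also $\expn\ln^2q_1\le8/e^2<2$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get
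\[\ln\expn q_1^\lambda\le-\lambda\tfrac rK\ln2+\lambda^2+o(1).\]
With $\lambda=\eta^2/6$, the bound~\eqref{eq:gallager} is at most $\exp(-n(\lambda^2-O(\delta)-o(1)))$. There are $e^{O(n\delta\ln(1/\delta))}$ choices of $J$ and at most $2^K=e^{o(n)}$ choices of $D'$. The claim follows.

It remains to confirm the defectives. We run halving rounds until $k\le\eta K$, with $Z_j=3\ln K$ for $j\in E$ and $Z_j=3\ln N$ otherwise. We may take
\[H=3K\ln K+3\eta K\ln N=O(\eta K\ln N).\]
There are at most $\lceil\log_2(1/\eta)\rceil$ rounds. Each uses $O(H)$ tests, because $w^2=o(\min(M,\eta K))$. Each fails with probability at most $3/H+K^{-2}+N^{-2}=o(1)$. Prop.~\ref{prop:finish} then finishes with $O(\eta K\ln N)$ tests. The total is $(1+O(\eta\ln\frac1\eta))K\log_2N$, and $\eta$ is arbitrary.

\section{LOWER BOUNDS}
\label{sec:lower}

Throughout this section $K\le N^{1-\zeta}$. We fix a count model and draw $D$ at random. By fixing its coins, we may assume that the scheme is deterministic, uses exactly $T$ tests, and succeeds with probability at least $1-\eps$.

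Under the \textit{block prior} there are $K$ disjoint blocks of $\nu=\lfloor N/K\rfloor$ items, each containing one uniformly random defective. A scheme has at most $2^T$ outputs, and each is correct with probability at most $\nu^{-(K-g)}$. Hence
\begin{align}
T^*\ge(K-g)\log_2\nu-O(1).\label{eq:count}
\end{align}

\subsection{Hiding one defective}

When $g$ is close to $K$, few defectives have to be found and~\eqref{eq:count} is weak. But finding even one defective is expensive.

\begin{lemma}\label{lem:one}
$T^*=\Omega(w^2\ln N)$.
\end{lemma}

\begin{proof}
Let $D$ be a uniform $K$-set. Let $\theta_\beta=\sin^2\phi_\beta$, where $\phi_\beta$ rises linearly from $0$ at $\beta=\ell$ to $\frac\pi2$ at $\beta=u$ and is constant outside this range. Put $q_\beta=\frac12(\theta_\beta+\theta_{\beta+1})$. Writing $\phi,\phi'$ for $\phi_\beta,\phi_{\beta+1}$, we have
\begin{align*}
\theta_{\beta+1}-\theta_\beta&=\sin(\phi'+\phi)\sin(\phi'-\phi),\\
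4q_\beta(1-q_\beta)&=1-\cos^2(\phi'+\phi)\cos^2(\phi'-\phi)\\
&\ge\sin^2(\phi'+\phi).
\end{align*}

Let $j$ be a uniform member of $D$. Let $Q$ be the alternative experiment in which a pool with $\beta$ members of $D\setminus\{j\}$ is positive with probability $q_\beta$. In each test, the likelihood ratio of the true experiment to $Q$ is $1+x$ with $|x|\le1$. Given the past, $\expn_Qx=0$, and $\expn_Qx^2\le(\pi/2w)^2$ by the identities above.

Let $r=2/\zeta$. Since $(1+x)^r\le1+rx+O(x^2)$, the likelihood ratio of all $T$ tests has $r$th moment at most $e^{O(T/w^2)}$ under $Q$. Let $\hat\jmath$ be the first item of the output. Under $Q$, the item $j$ is uniform on $N-K+1$ items given the other defectives and the outcomes. H\"older's inequality gives
\begin{align*}
1-\eps\le K\Pr(\hat\jmath=j)&\le K(N-K+1)^{-1+1/r}e^{O(T/w^2)}\\
&\le2N^{-\zeta/2}e^{O(T/w^2)}
\end{align*}
for large $N$, which proves the lemma.
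\end{proof}

\subsection{Hiding a fraction of the defectives}

An adaptive scheme can make the pool memberships of different defectives strongly correlated, so we cannot assume that $\beta$ is binomial. We create the randomness we need by hiding a random part of $D$.

Fix $\rho\in(0,\frac12]$ and let $b=\lfloor\rho K\rfloor$. Suppose that a pool contains $\beta$ defectives, and delete $b$ of the $K$ defectives uniformly at random. Let $\beta'$ be the number of defectives left in the pool. For a count model $\theta$ and numbers $q_0,\dots,q_{K-b}$, define
\[d^*=\max_{0\le\beta\le K}\expn\,d(\theta_\beta\|q_{\beta'}).\]

\begin{lemma}\label{lem:hide}
If $b>2g$ and $\min_i\min(q_i,1-q_i)=\Omega(1/K)$, then
\[T^*\ge(1-o(1))\frac{(b-g)\ln\nu}{d^*}.\]
\end{lemma}

\begin{proof}
Use the block prior. Let $B$ be a uniform set of $b$ blocks, independent of $D$ and the outcomes. Let $\beta_i$ count the defectives in pool $i$, and let $\beta_i'$ count those outside $B$. Let $Q$ be the experiment in which test $i$ is instead positive with probability $q_{\beta_i'}$. Under $Q$ the outcomes are independent of the defectives in $B$, and success requires naming at least $b-g$ of them without error. So $Q(\text{success})\le e^{-x}$, where $x=(b-g)\ln\nu$.

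Suppose that $Td^*\le(1-3\eta)x$ for some fixed $\eta\in(0,\frac13)$. Let $\mathcal L$ be the log-likelihood ratio of the true experiment to $Q$, and let $\Gamma=\sum_id(\theta_{\beta_i}\|q_{\beta_i'})$. In the true experiment, $B$ is still uniform given $D$ and all outcomes. The conditional mean of $\Gamma$ is therefore at most $Td^*$, and Markov's inequality gives
\[\Pr\big(\text{success},\ \Gamma\le(1-2\eta)x\big)\ge\eta(1-\eps).\]

Given $D$ and $B$, the difference $\mathcal L-\Gamma$ is a sum of martingale differences. Each one-step likelihood ratio $r$ is $O(K)$, and on this range $r\ln^2r\le O(\ln K)(r\ln r-r+1)$. So the conditional variance of step $i$ is at most $O(\ln K)\,d(\theta_{\beta_i}\|q_{\beta_i'})$. Since $x=\Omega(K\ln\nu)$, we get
\[\expn(\mathcal L-\Gamma)^2=O(x\ln K)=o(x^2).\]
Chebyshev's inequality and a change of measure now give
\begin{align*}
\eta(1-\eps)-o(1)&\le\Pr\big(\text{success},\ \mathcal L\le(1-\eta)x\big)\\
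&\le e^{(1-\eta)x}Q(\text{success})\le e^{-\eta x}.
\end{align*}
This is false for large $N$.
\end{proof}

\subsection{The hardest model}

Let $\sigma_\beta=\sqrt K\alpha(\beta/K)$, so that $\sigma_u-\sigma_\ell=\Lambda$. Our model is a smoothed version of
\begin{align}
\theta_\beta=\sin^2\Big(\frac\pi2\cdot\frac{\sigma_\beta-\sigma_\ell}{\Lambda}\Big),\qquad\ell\le\beta\le u.\label{eq:hardest}
\end{align}
Its Fisher information is constant on the arcsine scale, as in the analysis of fingerprinting by Huang and Moulin~\cite{huang}. For $\ell=0$ and $u=K$ it is the linear model $\theta_\beta=\beta/K$.

\begin{lemma}\label{lem:hard}
Fix $\rho\in(0,\frac12]$. For large $\Lambda$ there are a monotone count model with thresholds $\ell,u$ and numbers $q_i$ with $\min(q_i,1-q_i)=\Omega(1/K)$ such that
\[d^*\le\frac{\pi^2}{4\Lambda^2}\Big(\frac{\rho}{2(1-\rho)}+4\rho^2+o(1)\Big).\]
Here $o(1)\to0$ as $\Lambda\to\infty$, uniformly in $K,\ell,u$.
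\end{lemma}

\begin{proof}
We first show that for $\phi\in[0,\frac\pi2]$, $\psi\in(0,\frac\pi2)$ and $\delta=|\phi-\psi|$,
\begin{align}
d(\sin^2\phi\|\sin^2\psi)\le2\delta^2+2\delta^3/\sin2\psi.\label{eq:kl}
\end{align}
The left side equals
\[\int_\psi^\phi\frac{4\sin(\phi-t)\sin(\phi+t)}{\sin2t}\,dt.\]
We have $\sin(\phi+t)\le\sin2t+|\phi-t|$, and concavity gives $\sin2t\ge|\phi-t|\sin(2\psi)/\delta$. Integrating proves~\eqref{eq:kl}.

Let $L=\sqrt\Lambda$ and $s=\pi/(2(\Lambda-3L))$, and let $\omega$ be uniform on $[L,2L]$. Let $I_\omega$ be the interval of length $\Lambda-3L$ that starts at $\sigma_\ell+\omega$. It is contained in $[\sigma_\ell+L,\sigma_u-L]$. Let $F_\omega$ equal $0$ to the left of $I_\omega$ and $\frac\pi2$ to its right, and let it be linear with slope $s$ on $I_\omega$.

Put $\hat p=\beta'/(K-b)$ and $\hat\sigma=\sqrt K\alpha(\hat p)$. Let $\psi_\omega$ be the point of $[\rho s,\frac\pi2-\rho s]$ closest to $F_\omega(\hat\sigma)$. We define
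\[\theta_\beta=\expn_\omega\sin^2F_\omega(\sigma_\beta),\qquad q_{\beta'}=\expn_\omega\sin^2\psi_\omega.\]
This $\theta$ is monotone and respects the thresholds. The condition on $q$ holds because $s\ge1/\sqrt K$.

Fix $\beta$. By joint convexity of $d$, it suffices to bound the mean, over $\omega$ and $\beta'$, of
\[d_\omega=d(\sin^2F_\omega(\sigma_\beta)\|\sin^2\psi_\omega).\]
Let $\xi=|\hat\sigma-\sigma_\beta|$. By~\eqref{eq:tail}, $\Pr(\xi\ge x)\le2e^{-x^2/2}$, so each moment of $\xi$ is bounded. We distinguish three cases.

\textit{Case 1: $\xi>\sqrt L$, or $\sigma_\beta$ is within $2\sqrt L$ of an endpoint of $I_\omega$.} This has probability at most $2e^{-L/2}+8/\sqrt L=o(1)$. We always have $\delta\le s(\xi+\rho)$ and $\sin2\psi_\omega\ge\rho s$, so $d_\omega=O(s^2(1+\xi)^3)$. By the Cauchy--Schwarz inequality, this case contributes $o(s^2)$.

\textit{Case 2: Case 1 fails and $\sigma_\beta\notin I_\omega$.} Then $\hat\sigma$ lies on the same side of $I_\omega$ as $\sigma_\beta$. So $\delta=\rho s$ and $d_\omega\le4\rho^2s^2$.

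\textit{Case 3: Case 1 fails and $\sigma_\beta\in I_\omega$.} Then $\hat\sigma$ lies in $I_\omega$, at distance at least $\sqrt L$ from its endpoints. So $\delta=s\xi$ and $\sin2\psi_\omega\ge s\sqrt L$, which gives
\[d_\omega\le2s^2\xi^2+2s^2\xi^3/\sqrt L.\]
The second term contributes $o(s^2)$. For the first, let $p=\beta/K$. In this case $\sin2\alpha(p)\ge L/\sqrt K$, while $|\alpha(\hat p)-\alpha(p)|\le\sqrt{L/K}$. The mean value theorem for $\sin^2$ gives
\[\xi^2=(1+o(1))\frac{K(\hat p-p)^2}{4p(1-p)}.\]
The variance of $\hat p$ is $p(1-p)b/((K-b)(K-1))$. So this case contributes at most $s^2\big(\frac{\rho}{2(1-\rho)}+o(1)\big)$.

Adding the three contributions proves the lemma.
\end{proof}

\subsection{The lower bounds in Theorems~\ref{thm:order} and~\ref{thm:sharp}}

If $w>K/5$, then $K(1+w^2/M)\le K(1+w)\le10w^2$, and Lemma~\ref{lem:one} gives the bound of Thm.~\ref{thm:order}. Now let $w\le K/5$. Then~\eqref{eq:count} gives $T^*=\Omega(K\ln N)$. If $\Lambda$ exceeds a suitable absolute constant, Lemmas~\ref{lem:hide} and~\ref{lem:hard} with $\rho=\frac12$ also give $T^*=\Omega(K\Lambda^2\ln N)$. By~\eqref{eq:width}, this completes the proof of Thm.~\ref{thm:order}.

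In both parts of Thm.~\ref{thm:sharp} we have $g=o(K)$ and $\ln\nu\sim\ln N$. Part (a) follows from~\eqref{eq:count}. For part (b), the two lemmas give, for every fixed $\rho$,
\[T^*\ge(1-o(1))\,\frac{4K\Lambda^2\ln N}{\pi^2}\Big(\frac1{2(1-\rho)}+4\rho\Big)^{-1}.\]
Letting $\rho\to0$ completes the proof.

\section{DETERMINISTIC SCHEMES AND VISIBLE POOLS}
\label{sec:det}

We finally prove Thm.~\ref{thm:det}. Fix $K-w$ of the defectives. The other $w$ form a \textit{hidden tuple}, with one member in each of $w$ disjoint blocks of $\nu=\lfloor(N-K)/w\rfloor$ items. A successful output has at most $2K$ items and contains a member of this tuple.

If a pool has more than $\ell$ of the fixed defectives, the answer $1$ is always allowed. If it has fewer than $\ell$, the answer $0$ is always allowed. We give these answers. If it has exactly $\ell$, the answer $0$ excludes only the tuples inside the pool, and the answer $1$ excludes only the tuples disjoint from it. This is the game of guessing secrets~\cite{chung}.

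A \textit{box} is a product of subsets of the $w$ blocks. In any box $\mathcal B$, the tuples inside a pool and the tuples disjoint from it form two sub-boxes. The product of their sizes is at most $4^{-w}|\mathcal B|^2$, so one of them has size at most $2^{-w}|\mathcal B|$.

\subsection{Deterministic schemes}

We follow the densest box, an idea familiar from communication complexity~\cite{goos}. For the set $\mathcal F$ of tuples not yet excluded, let
\[\Phi=\max_{\mathcal B\ne\emptyset}\frac{|\mathcal F\cap\mathcal B|}{|\mathcal B|^{1-1/w}}.\]
Initially $\Phi=\nu$. Given a pool with exactly $\ell$ fixed defectives, take a box $\mathcal B$ that attains the maximum, and answer so as to exclude its smaller sub-box $\mathcal B'$. By the definition of $\Phi$,
\[|\mathcal F\cap\mathcal B'|\le\Phi\,|\mathcal B'|^{1-1/w}\le2^{-g}|\mathcal F\cap\mathcal B|.\]
So each test multiplies $\Phi$ by at least $1-2^{-g}\ge\exp(-2^{1-g})$.

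For every tuple that survives, this fixed sequence of answers is produced by a valid gap rule. The output must therefore meet every surviving tuple, so $\mathcal F$ is covered by at most $2K$ boxes of size $\nu^{w-1}$. If $\mathcal B''$ is the intersection of one of them with a box $\mathcal B$, then $|\mathcal B''|/|\mathcal B|^{1-1/w}\le|\mathcal B''|^{1/w}\le\nu^{1-1/w}$. Hence
\[\nu\exp(-2^{1-g}T)\le\Phi\le2K\nu^{1-1/w},\]
which is part (a).

\subsection{Visible pools}

Draw the hidden tuple uniformly. Every pool has a default answer, independent of the tuple, that is forbidden for at most a fraction $2^{-w}$ of the tuples. A rule that sees the whole pool can give this answer whenever it is allowed.

Fix the coins of the scheme, and consider the run in which every answer is the default one. The real run differs from it with probability at most $T2^{-w}$. The output of the default run does not depend on the tuple, so it is successful with probability at most $2K/\nu$. Thus $1-\eps\le T2^{-w}+2K/\nu$, which is part (b).

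\section{CONCLUSION}
\label{sec:conc}

For known $K\le N^{1-\Omega(1)}$ and gap outcomes that do not depend on the non-defectives in the current pool, we determined the order of the optimal number of randomized adaptive tests for all thresholds. It ranges from $K\log N$ in classical group testing to $K^2\log N$ in traitor tracing. In the wide-gap regime of Thm.~\ref{thm:sharp}, the smoothed version of~\eqref{eq:hardest} is asymptotically the hardest model, and knowing it in advance saves nothing to first order.

The leading constant remains open when $\Lambda=\Theta(1)$, and for wide gaps with $M=\Theta(K)$. In the second case our lower bound $\frac8{\pi^2}K\Lambda^2\ln N$ still holds asymptotically if $g=o(K)$ and $K=N^{o(1)}$, but our bound for finding the last defectives is no longer negligible. It would also be useful to handle unknown $K$, and to find out how few stages of adaptivity suffice.

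\end{document}
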